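# A sharp well-posedness threshold for the α-robust mean-variance insurer in a defaultable market

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the α-maxmin mean-variance reinsurance-investment model of Zhang and He (2021), with Lévy claims having Gaussian-type tails, a stock and a defaultable bond. Priors are deterministic distortions with an entropy penalty, there are no position limits, and $1/2\le\alpha<1$. We determine a critical risk aversion $\gamma_c\in(0,\infty)$ above which the optimal value is finite and below which it is infinite on every horizon. Under an integrability condition on the known equilibrium retention, the same threshold governs the known time-consistent strategy. The largest gain from an admissible deviation on an interval of length $\epsilon$ is $O(\epsilon^{5/4})$ above the threshold and infinite below it. The threshold is given by a variational formula. For compound Poisson claims and a common Brownian ambiguity level $\beta$, it solves an elementary equation and lies between $2\beta$ and $2.54\beta$. The case $\gamma=\gamma_c$ is not decided.

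## 1. Introduction

An insurer manages its surplus by ceding claims and by investing, and the mean-variance criterion is a standard way to compare such decisions. Zhou and Li (2000) and Bäuerle (2005) maximized it under precommitment. Basak and Chabakauri (2010) and Björk et al. (2017) looked instead for equilibria between the successive selves of the decision maker. Zhao et al. (2016) found such an equilibrium for an insurer who holds a defaultable bond.

The insurer may also doubt its model. Following Ghirardato et al. (2004), Li et al. (2016) introduced the α-maxmin mean-variance criterion, which averages a worst case and a best case over deterministic, entropy-penalized distortions. Li et al. (2021) applied the criterion to pensions, Guan et al. (2022) used a version of it in a reinsurance game, and Zhang and He (2021) added default risk. These papers obtain equilibria from extended Hamilton-Jacobi-Bellman equations. Precommitment solutions are known for purely worst-case criteria, which are concave. See Pham et al. (2022) for parameter sets and Au (2026) for an entropy penalty.

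For $\alpha<1$ the criterion need not be concave, and two basic questions appear to be open. The first is whether the supremum that defines the problem, (3.6) in Zhang and He (2021), is finite. The second is whether the equilibrium is stable. Their definition tests only a fixed constant deviation on a vanishing interval. A self who controls that interval, as in the partition games of Yong (2012), can use any adapted strategy.

In this paper we answer both questions in their model, for $1/2\le\alpha<1$ and every risk aversion $\gamma$ except one critical value $\gamma_c$. The statements on deviations use Assumption 3.1.

- If $\gamma>\gamma_c$, the value is finite, and no admissible deviation of length $\epsilon$ gains more than $C\epsilon^{5/4}$ (Theorem 4.2).
- If $\gamma<\gamma_c$, bounded stock strategies of increasing size reach arbitrarily high values on every interval, however short (Theorem 4.3).

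The threshold does not depend on the horizon, the risk premia or the default parameters. It depends on the Lévy measure only through whether its mass is finite. For compound Poisson claims and equal Brownian ambiguity levels $\beta$, we have $\gamma_c=k_\alpha\beta$, where $k_\alpha>2$ solves

$$
1-\alpha=\left(\frac{2k-1-\sqrt{1+4k}}{2k-1+\sqrt{1+4k}}\right)^{1/\sqrt{1+4k}}. \tag{1.1}
$$

The baseline example of Zhang and He (2021) lies below the threshold by a factor of more than ten. The divergence comes from the restriction to deterministic distortions. With predictable distortions, the supremum over bounded strategies is always finite (Proposition 4.1).

For the upper bound we integrate the Cramér-Rao inequality along paths of priors. Its use as a differential inequality goes back to Hodges and Lehmann (1951), and we use a finite-difference form due to Nishiyama (2020). For the lower bound we build a payoff that estimates the prior and nearly attains this inequality. The payoff depends on noise that is not traded. We make it replicable by delaying that noise and averaging over many time scales.

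Section 2 describes the model and Section 3 states the problem. Section 4 identifies the threshold and treats its two sides. Section 5 gives numerical values, and Section 6 concludes.

## 2. The model

Under $\mathbb P$, let $W=(W_1,W_2)^\top$ be a Brownian motion, $N$ a Poisson random measure with intensity $dt\,\nu(dz)$, and $H$ a default indicator with constant intensity $h^{\mathbb P}>0$. They are independent. As in Assumption 3.1(1) of Zhang and He (2021), the nonzero measure $\nu$ on $(0,\infty)$ satisfies

$$
\int_0^1z\,\nu(dz)<\infty,\qquad \int_1^\infty e^{c_0z^2}\nu(dz)<\infty\quad\text{for some }c_0>0. \tag{2.1}
$$

### 2.1. Surplus process

Let $\eta>\theta>0$ be the loadings of the reinsurer and the insurer, and put $\mu_\eta=(1+\eta)\int z\,d\nu$. With retention $\pi_q\ge0$, the surplus changes by

$$
(\theta-\eta)\int z\,d\nu\,dt+\sigma_1dW_1+\pi_q\,dY,\qquad dY=\mu_\eta dt-\int z\,N(dt,dz).
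$$

### 2.2. Financial market

The interest rate is $r$. The excess returns of the stock and the defaultable bond are $\sigma_2\,dB$ and $\zeta\,dD$, where

$$
dB=\lambda\,dt+\varrho\cdot dW,\qquad dD=h^{\mathbb Q}(1-H)\,dt-dH.
$$

Here $\sigma_2>0$, $\lambda$ is the Sharpe ratio, and $\varrho=(\rho,\sqrt{1-\rho^2})^\top$. The loss rate is $\zeta\in(0,1]$, and $h^{\mathbb Q}\ge h^{\mathbb P}$ is the risk-neutral default intensity.

### 2.3. Wealth process

Let $\pi_s$ and $\pi_p$ be the amounts held in the stock and the bond. We write a strategy as $\pi=(u,q,p)=e^{r(T-s)}(\sigma_2\pi_s,\pi_q,\zeta\pi_p)$. Then $X^\pi(T)=e^{r(T-t)}x+G^\pi_{[t,T]}$, where

$$
G_I^\pi=\int_I\big(a\,ds+v^0\cdot dW+u\,dB+q\,dY+p\,dD\big),
$$

with $a(s)=e^{r(T-s)}(\theta-\eta)\int z\,d\nu$ and $v^0(s)=e^{r(T-s)}(\sigma_1,0)^\top$.

Put $\Gamma=\operatorname{diag}(\beta_1,\beta_2)$ and $\psi(\ell)=\ell\ln\ell-\ell+1$, where $\beta_1,\beta_2,\beta_3>0$ are the ambiguity levels. A *prior* on an interval $I$ is a deterministic pair $\phi=(\vartheta(s),\ell(s,z))$, with values in $\mathbb R^2\times(0,\infty)$, whose penalty

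$$
\mathcal C(\phi)=\int_I\Big(\tfrac12\vartheta\cdot\Gamma^{-1}\vartheta+\frac1{\beta_3}\int\psi(\ell)\,d\nu\Big)ds
$$

is finite. Under $\mathbb Q^\phi$, the process $W$ has drift $\vartheta$, the measure $N$ has intensity $\ell\,ds\,d\nu$, and $H$ is unchanged. In the notation of Zhang and He (2021), $\vartheta=-(\phi_1,\phi_2)^\top$ and $\ell=1-\phi_3$.

**Definition 2.1.** A strategy started at $t$ is *admissible* if it is predictable for the noise after $t$, has $q\ge0$, and satisfies $\sup_s\mathbb E^\phi|\pi(s)|^2<\infty$ for every prior.

Zhang and He impose square integrability under the extremal priors. We use all priors because extremal ones need not exist.

The inequality $\ell x\le\psi(\ell)+e^x-1$ and (2.1) give $\iint(z+z^2)\ell\,d\nu\,ds<\infty$. Hence $G_I^\pi\in L^2(\mathbb Q^\phi)$, and its compensated integrals are martingales.

Call $\phi$ *neutral* if $\varrho\cdot\vartheta=-\lambda$ and $\int z\ell\,d\nu\ge\mu_\eta$ on $I$. Let $\tilde{\mathbb Q}^\phi$ be $\mathbb Q^\phi$ with the default intensity on $I$ changed to $h^{\mathbb Q}$. Its density relative to $\mathbb Q^\phi$ is bounded and has variance $O(|I|)$. For neutral $\phi$,

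$$
\tilde{\mathbb E}^\phi G_I^\pi\le\int_I(a+v^0\cdot\vartheta)\,ds. \tag{2.2}
$$

## 3. Problem formulation

Fix $\gamma>0$ and $\alpha\in[1/2,1)$, and let $\hat\alpha=1-\alpha$. For a payoff $Z$, write $m(\phi)$ and $\sigma^2(\phi)$ for its mean and variance under $\mathbb Q^\phi$. Define

$$
\underline J(Z)=\inf_\phi\big[m-\tfrac\gamma2\sigma^2+\mathcal C\big],\qquad 
\overline J(Z)=\sup_\phi\big[m-\tfrac\gamma2\sigma^2-\mathcal C\big],\qquad J=\alpha\underline J+\hat\alpha\overline J.
$$

We set $J=-\infty$ whenever $\underline J=-\infty$. Given $X(t)=x$ and $H(t)=h$, the value is

$$
V(t,x,h)=\sup_\pi J(X^\pi(T)).
$$

We next recall the equilibrium $\pi^*$ of Zhang and He (2021, Theorems 4.1 and 4.2). Put

$$
\Sigma=\gamma\,\mathrm{Id}+(2\alpha-1)\Gamma,\qquad v^*=v^0+u^*\varrho,
$$

$$
\omega(z)=\beta_3\big(q^*z+\tfrac\gamma2q^{*2}z^2\big),\qquad \ell^*=\alpha e^{\omega}+\hat\alpha e^{-\omega}.
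$$

The function $u^*$ and the constant $q^*$ are determined by

$$
\varrho\cdot\Sigma v^*=\lambda,\qquad \int z(1+\gamma q^*z)\ell^*\,d\nu=\mu_\eta. \tag{3.1}
$$

Their equation for the bond position has the solution $p^*=(\kappa-b(s))(1-H(s-))$, where

$$
\kappa=\frac{h^{\mathbb Q}-h^{\mathbb P}}{\gamma h^{\mathbb P}},\qquad 
b(s)=\kappa\,\frac{h^{\mathbb Q}-h^{\mathbb P}}{h^{\mathbb Q}}\big(1-e^{-h^{\mathbb Q}(T-s)}\big).
$$

Since $b'+(\kappa-b)(h^{\mathbb Q}-h^{\mathbb P})-h^{\mathbb P}b=0$ and $b(T)=0$, the number $b(s)$ is the expected bond gain after $s$, given no default by $s$.

**Assumption 3.1.** Equation (3.1) has a root $q^*>0$ with $\beta_3\gamma q^{*2}<2c_0$.

This holds automatically if (2.1) holds for every $c_0$, for example for bounded claims. We use it only in statements about $\pi^*$.

**Definition 3.1.** The *regret* $\mathcal R(t,h,\epsilon)$ is the supremum of $J(X^\pi(T))-J(X^{\pi^*}(T))$ over admissible $\pi$ that agree with $\pi^*$ after $t+\epsilon$.

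From now on $I=[t,t+\epsilon]\subset[0,T]$ with $\epsilon>0$, and

$$
Z=Z^\pi=G_I^\pi-b(t+\epsilon)\big(H(t+\epsilon)-H(t)\big).
$$

The gain of $\pi^*$ after $t+\epsilon$ has the form $G'+(1-H(t+\epsilon))G''$. Under every prior, $G'$, $G''$ and the noise on $I$ are independent. The law of $G'$ depends only on the prior after $t+\epsilon$. The law of $G''$ does not depend on the prior, and its mean is $b(t+\epsilon)$. Means, variances and penalties therefore separate, which gives

$$
\mathcal R(t,h,\epsilon)=\sup_\pi J(Z^\pi)-J(Z^{\pi^*}). \tag{3.2}
$$

For $\epsilon=T-t$ we also have $V=e^{r(T-t)}x+\sup_\pi J(Z^\pi)$. So both questions reduce to the study of $J(Z^\pi)$, and we can treat $h=0$ and $h=1$ together.

## 4. Solution to the optimization problem

### 4.1. The critical risk aversion

We describe intensities by $y=2\sqrt\ell$ and put $c_3(y)=\psi(y^2/4)/\beta_3$ for $y\in\mathbb R$. This even function decreases on $[0,2]$, increases on $[2,\infty)$, and grows faster than $y^2$. Also $c_3(y)\ge(y-2)^2/(4\beta_3)$ for $y\ge0$.

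A *configuration space* is $E=(\mathbb R^2)^{n_1}\times\mathbb R^{n_2}$, together with weights $w_1,\dots,w_{n_2}>0$. **If $\nu$ has finite mass, we require $n_2=0$.** For $x=((\vartheta_i),(y_j))$, set

$$
|x|^2=\sum_i|\vartheta_i|^2+\sum_jw_jy_j^2,\qquad 
c(x)=\sum_i\tfrac12\vartheta_i\cdot\Gamma^{-1}\vartheta_i+\sum_jw_jc_3(y_j).
$$

Gradients on $E$ refer to this norm. Let $E_0=\{x:\varrho\cdot\vartheta_i=0\text{ for all }i\}$. The *action* of a Lipschitz path on $[0,\tau]$ is

$$
\mathcal S=\int_0^\tau e^{\tau-s}\Big(\frac{|\dot x(s)|^2}{2\gamma}+c(x(s))\Big)ds.
$$

The path parameter is unrelated to calendar time. Let $S_\gamma(\tau,x)$ be the infimum of the action over paths from $E_0$ to $x$. Define

$$
\Lambda(\gamma)=\sup_{E,\,x}\ \inf_{\tau>0}\big[e^\tau+S_\gamma(\tau,x)-c(x)\big],\qquad 
\gamma_c=\inf\{\gamma>0:\hat\alpha\Lambda(\gamma)\le1\}, \tag{4.1}
$$

where $x$ ranges over points with all $y_j>0$.

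**Lemma 4.1.** *Let $x$ be such a point.*

*(a) For $K>0$, $\ \inf_\tau[Ke^\tau+S_\gamma(\tau,x)]\le K\Lambda(\gamma)+c(x)$.*

*(b) If $\iota=\sqrt{\gamma_1/\gamma}<1$, then $S_\gamma(\iota\tau,x)\le\iota S_{\gamma_1}(\tau,x)$. In particular, $\Lambda$ is nonincreasing.*

*(c) In $S_\gamma$ it suffices to use paths with all $y_j(s)>0$ and $e^\tau c(x(0))\le C(c(x)+\mathcal S)$, where $C$ depends only on $\gamma$ and $\Gamma$.*

*Proof.* For (a), divide each $\vartheta_i$ by $\sqrt K$ and each $w_j$ by $K$. For (b), use the path $s\mapsto x(s/\iota)$.

For (c), replace $y_j(s)$ by the projection of $|y_j(s)|$ onto the segment between $2$ and $y_j$. Then choose a time at which $c_3(y_j(s))$ is least, and give $y_j$ that value at all earlier times. Neither step increases the action. Now $c_3(y_j(0))\le c_3(y_j)$ and $(e^\tau-1)\sum_jw_jc_3(y_j(0))\le\mathcal S$. For the remaining coordinates, use

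$$
e^\tau|\vartheta_i(0)|^2=|\vartheta_i(\tau)|^2+\int_0^\tau e^{\tau-s}\big(|\vartheta_i|^2-2\vartheta_i\cdot\dot\vartheta_i\big)ds.\qquad\square
$$

To evaluate (4.1), first minimize $\int_0^\tau e^{\tau-s}\big(\frac{\dot\xi^2}{2\gamma}+\frac{\xi^2}{2\beta}\big)ds$ over scalar paths from $0$ to $1$. Put $k=\gamma/\beta$ and $s_k=\sqrt{1+4k}$. The Euler equation is $\ddot\xi=\dot\xi+k\xi$, so the minimizer is proportional to $e^{s/2}\sinh(s_ks/2)$. The minimum is $R_k(\tau)/(2\gamma)$, where

$$
R_k(\tau)=\tfrac12+\tfrac{s_k}2\coth\tfrac{s_k\tau}2 .
$$

Let $\Lambda_0(k)=\sup_{g\ge0}\inf_\tau[e^\tau+g(R_k(\tau)-k)]$. The function $R_k$ is convex and decreases to $(1+s_k)/2$, which is less than $k$ exactly when $k>2$. Hence $\Lambda_0(k)=\infty$ for $k\le2$.

For $k>2$, let $\tau_k$ solve $R_k(\tau_k)=k$. Taking $\tau=\tau_k$ gives $\Lambda_0(k)\le e^{\tau_k}$. Taking $g=-e^{\tau_k}/R_k'(\tau_k)$ gives equality, by convexity. Since $R_k'=k+R_k-R_k^2$,

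$$
\ln\Lambda_0(k)=\int_0^\infty\frac{d\xi}{\xi^2+(2k-1)\xi+k(k-2)}=\frac1{s_k}\ln\frac{2k-1+s_k}{2k-1-s_k}.
$$

This decreases continuously and strictly from $\infty$ to $0$ on $(2,\infty)$. Thus (1.1), which reads $\hat\alpha\Lambda_0(k)=1$, has exactly one root $k_\alpha>2$.

We compare $\Lambda$ with the scalar problem in three ways.

1. Let $\beta_S=\varrho\cdot\Gamma\varrho$. Then $\vartheta\cdot\Gamma^{-1}\vartheta\ge(\varrho\cdot\vartheta)^2/\beta_S$, with equality for multiples of $\Gamma\varrho$. Take such an endpoint and project paths onto $\varrho$. This gives $\Lambda(\gamma)\ge\Lambda_0(\gamma/\beta_S)$.
2. If $\nu$ is finite, then $|x|^2\le2\max(\beta_1,\beta_2)c(x)$. The paths $\xi(s)x$ give $\Lambda(\gamma)\le\Lambda_0(\gamma/\max(\beta_1,\beta_2))$.
3. In general, let $\beta^\sharp=\max(\beta_1,\beta_2,2\beta_3)$. The straight path from $((0),(2))$ gives $S_\gamma(\tau,x)\le e^\tau\big(\frac{\beta^\sharp}{\gamma\tau}+\tau\big)c(x)$. Choosing $\tau$ small and then $\gamma$ large shows that $\gamma_c<\infty$.

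When $\nu$ is finite, the action is a convex quadratic functional. Its Euler equation and initial conditions are solved by the paths $\Phi(s)\xi$, $\xi\in\mathbb R^2$, where

$$
\Phi''=\Phi'+\gamma\Gamma^{-1}\Phi,\qquad \Phi(0)=\mathrm{Id}-\varrho\varrho^\top,\qquad\Phi'(0)=\varrho\varrho^\top .
$$

By integration by parts, such a path has action $\Phi(\tau)\xi\cdot\Phi'(\tau)\xi/(2\gamma)$. This is positive for $\xi\ne0$, so $\Phi(\tau)$ is invertible. We have proved the following theorem.

**Theorem 4.1.** *We always have $k_\alpha\beta_S\le\gamma_c<\infty$. If $\nu$ is finite, then $\gamma_c\le k_\alpha\max(\beta_1,\beta_2)$ and*

$$
\Lambda(\gamma)=\sup_{\Xi}\inf_{\tau>0}\Big\{e^\tau+\operatorname{tr}\big[\Xi\big(\Phi'(\tau)\Phi(\tau)^{-1}-\gamma\Gamma^{-1}\big)\big]\Big\},
$$

*where $\Xi$ ranges over positive semidefinite $2\times2$ matrices. If $\nu$ is finite and $\beta_1=\beta_2=\beta$, then $\gamma_c=k_\alpha\beta$.*

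**Remark 4.1.** Infinite activity can raise the threshold. If $\nu$ is infinite, then $\liminf_{\beta_3\to\infty}\gamma_c\ge k_{1/2}\beta_S$.

To see this, let $\gamma<k_{1/2}\beta_S$, and choose a single vector $\vartheta$ for which the infimum in (4.1) is $\Lambda_1>2$. For $K>1$, multiply $\vartheta$ by $\sqrt K$ and add a coordinate $y=4$ with $wc_3(4)=K-1$. As $\beta_3\to\infty$ we have $w\to\infty$, so paths of bounded action become constant in $y$. The least action of this coordinate therefore tends to $(K-1)(e^\tau-1)$, uniformly for bounded $\tau$. Large $\tau$ do not affect the infimum. Hence $\liminf\Lambda(\gamma)\ge K\Lambda_1-2(K-1)$, which is unbounded in $K$.

### 4.2. The case $\gamma>\gamma_c$

In this subsection, constants do not depend on $I$, $h$ or $\pi$. Suppose that $K=-\underline J(Z)$ is finite, and put $M=m+K$. By the definition of $\underline J$,

$$
\tfrac\gamma2\sigma^2(\phi)\le M(\phi)+\mathcal C(\phi)\quad\text{for all }\phi. \tag{4.2}
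$$

Define a distance between priors by

$$
d(\phi,\phi')^2=\int_I|\vartheta-\vartheta'|^2ds+\int_I\!\int(y-y')^2d\nu\,ds.
$$

**Lemma 4.2.** *The function $M$ is $d$-Lipschitz on each sublevel set of $\mathcal C$. Along a $d$-Lipschitz path $(\phi_s)$ with speed $|\dot\phi_s|$ and continuous penalty,*

$$
M(\phi_\tau)\le e^\tau M(\phi_0)+\int_0^\tau e^{\tau-s}\Big(\frac{|\dot\phi_s|^2}{2\gamma}+\mathcal C(\phi_s)\Big)ds. \tag{4.3}
$$

*Proof.* Let $f$ and $f'$ be the square roots of the densities of two priors. The Gaussian and Poisson exponential formulas give $\langle f,f'\rangle=e^{-d^2/8}$ in $L^2(\mathbb P)$. We have

$$
(m'-m)\langle f,f'\rangle=\langle(Z-m)f,f'\rangle-\langle f,(Z-m')f'\rangle .
$$

Since $(Z-m)f\perp f$ and $(Z-m')f'\perp f'$, we obtain Nishiyama's inequality

$$
|m-m'|\le(e^{d^2/4}-1)^{1/2}(\sigma+\sigma').
$$

The squared distance from $\phi$ to $\mathbb P$ is at most $2\beta^\sharp\mathcal C(\phi)$. Together with (4.2), this shows that $m$ and $\sigma$ are bounded on sublevel sets of $\mathcal C$. So $m$ is Lipschitz there. Along the path, for almost every $s$,

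$$
\frac{dM}{ds}\le|\dot\phi_s|\sqrt{\tfrac2\gamma(M+\mathcal C)}\le\frac{|\dot\phi_s|^2}{2\gamma}+M+\mathcal C .
$$

Integration gives (4.3). $\square$

**Lemma 4.3.** *If $\gamma>\gamma_c$, there are constants $\Lambda'\in(1,1/\hat\alpha)$, $\iota'\in(0,1)$ and $C$ such that $K\ge-C\epsilon$ and*

$$
m(\phi)\le(\Lambda'-1)K+\iota'\,\mathcal C(\phi)+C\epsilon\quad\text{for all }\phi. \tag{4.4}
$$

*Proof.* Let $\delta\in(0,1/2)$. Constants $C_\delta$ may depend on $\delta$, while $C$ does not.

*Step 1: neutral priors.* For neutral $\phi_0$, (2.2) and the Cauchy-Schwarz inequality give

$$
m(\phi_0)\le C\epsilon+C\sqrt\epsilon\,\big(\mathcal C(\phi_0)^{1/2}+\sigma(\phi_0)\big). \tag{4.5}
$$

Choose $z_0$ with $0<\nu(z_0,\infty)<\infty$, taking $z_0=0$ if $\nu$ is finite. Define the constant $\ell_0$ by $\ell_0\int_{z>z_0}z\,d\nu=\mu_\eta$. Consider the prior with $\vartheta=-\lambda\varrho$, with $\ell=\ell_0$ for $z>z_0$, and with $\ell=1$ otherwise. It is neutral and has penalty $O(\epsilon)$. Hence

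$$
-K\le C\epsilon+C\sqrt\epsilon\,\sigma-\tfrac\gamma2\sigma^2\le C\epsilon.
$$

For any neutral $\phi_0$, (4.2), (4.5) and Young's inequality give

$$
(1-\delta)M(\phi_0)\le K_\delta+2\delta\,\mathcal C(\phi_0),\qquad K_\delta:=K+C_\delta\epsilon>0. \tag{4.6}
$$

*Step 2: drifts and small claims.* We may assume that $\phi$ takes finitely many values and that $y=2$ outside a set of finite measure. Indeed, approximate $\vartheta$ in $L^2$, and approximate $y$ by simple functions lying between $2$ and $y$. Then $\mathcal C$ converges by dominated convergence, and $m$ converges by Lemma 4.2.

We encode $\phi$ as a point $x$ of a configuration space. The function $\vartheta+\lambda\varrho$ equals $\vartheta_i/\sqrt{|I_i|}$ on the sets $I_i$ of a partition of $I$. On $I\times(0,z_0]$, the function $y$ equals $y_j$ on a set of measure $w_j$, and equals $2$ off these sets.

Take a path $x(s)$ as in Lemma 4.1(c). Decode it in the same way, with $\ell=\ell_0$ for $z>z_0$. This gives a path of priors $\phi_s$ with the same speed, and $\phi_0$ is neutral. Its endpoint $\phi^\dagger$ differs from $\phi$ only for $z>z_0$. Moreover,

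$$
\mathcal C(\phi_s)\le(1+\delta)c(x(s))+C_\delta\epsilon,\qquad c(x)\le(1+\delta)\mathcal C(\phi)+C_\delta\epsilon .
$$

After enlarging the constant in $K_\delta$, we obtain from (4.3), (4.6) and Lemma 4.1(c) that

$$
M(\phi^\dagger)\le(1+C\delta)(K_\delta e^\tau+\mathcal S)+C\delta\,c(x).
$$

Fix $\gamma_1\in(\gamma_c,\gamma)$ and $\iota=\sqrt{\gamma_1/\gamma}$, so that $\Lambda(\gamma_1)\le1/\hat\alpha$. We use Lemma 4.1(a), Lemma 4.1(b) and $e^{\iota\tau}\le\iota e^\tau+1-\iota$. They show that the infimum of $K_\delta e^\tau+\mathcal S$, over $\tau$ and over paths, is at most

$$
\Lambda_1K_\delta+\iota\,c(x),\qquad \Lambda_1=\iota/\hat\alpha+1-\iota<1/\hat\alpha .
$$

*Step 3: large claims.* Move $y$ linearly from $\phi^\dagger$ to $\phi$ in time $\delta$. The penalty stays below $\mathcal C(\phi)+C\epsilon$. Since $c_3$ is superquadratic and $\nu(z_0,\infty)<\infty$, we have $d(\phi^\dagger,\phi)^2\le\delta^2\mathcal C(\phi)+C_\delta\epsilon$. By (4.3) and Step 2,

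$$
M(\phi)\le(1+C\delta)\Lambda_1K_\delta+(\iota+C\delta)\,\mathcal C(\phi)+C_\delta\epsilon .
$$

Fixing $\delta$ small proves (4.4). $\square$

Lemma 4.3 gives $\overline J(Z)\le(\Lambda'-1)K+C\epsilon$, and therefore

$$
J(Z)\le-(1-\hat\alpha\Lambda')K+C\epsilon\le C\epsilon. \tag{4.7}
$$

We now identify the term of order $\epsilon$, under Assumption 3.1. For deterministic $(u,q)$, the optimization over priors is pointwise. For $\pi^*$ it gives the worst prior $(-\Gamma v^*,e^{\omega})$ and the best prior $(\Gamma v^*,e^{-\omega})$. Their weighted difference of penalty rates is

$$
\Delta=\frac{2\alpha-1}2v^*\cdot\Gamma v^*+\frac1{\beta_3}\int\big[\alpha\psi(e^\omega)-\hat\alpha\psi(e^{-\omega})\big]d\nu .
$$

If $h=0$, the default part of $Z^{\pi^*}$ has mean $\epsilon[h^{\mathbb Q}(\kappa-b(t))-h^{\mathbb P}\kappa]+O(\epsilon^2)$ and variance $\epsilon h^{\mathbb P}\kappa^2+O(\epsilon^2)$. Substituting (3.1) for $\lambda$ and $\mu_\eta$, we find

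$$
J(Z^{\pi^*})=\int_I(\mathcal H_1+\mathcal H_2+\Delta)\,ds+O(\epsilon^2), \tag{4.8}
$$

where

$$
\mathcal H_1=a-v^0\cdot\Sigma v^*-(1-h)h^{\mathbb Q}b,\qquad 
\mathcal H_2=\frac\gamma2\Big(|v^*|^2+q^{*2}\!\int z^2\ell^*d\nu+(1-h)h^{\mathbb P}\kappa^2\Big).
$$

**Lemma 4.4.** *If $\gamma>\gamma_c$ and Assumption 3.1 holds, then $J(Z^\pi)\le J(Z^{\pi^*})+C\epsilon^{5/4}$ for every admissible $\pi$.*

*Proof. Step 1: localization.* We may assume $J(Z)\ge J(Z^{\pi^*})\ge-C\epsilon$. Then $|K|\le C\epsilon$ by (4.7) and Lemma 4.3. By (4.2) and (4.4),

$$
\mathcal C(\phi)=O(\epsilon)\quad\Longrightarrow\quad m(\phi)=O(\epsilon)\ \text{ and }\ \mathbb E^\phi Z^2=O(\epsilon). \tag{4.9}
$$

Choose $\overline\phi=(\overline\vartheta,\overline\ell)$ that attains $\overline J(Z)$ to within $\epsilon^2$. Since $\overline J\ge\underline J=-K$, (4.4) gives $\mathcal C(\overline\phi)=O(\epsilon)$.

*Step 2: a pessimistic reply.* Define $\underline\phi$ by

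$$
\alpha\underline\vartheta+\hat\alpha\overline\vartheta=-(2\alpha-1)\Gamma v^*,\qquad 
\alpha\underline\ell+\hat\alpha\min(\overline\ell,1)=\ell^* .
$$

Since $\ell^*\ge1$, we have $\underline\ell\ge1$. We claim that

$$
\alpha\,\mathcal C(\underline\phi)-\hat\alpha\,\mathcal C(\overline\phi)\le\int_I\Delta\,ds. \tag{4.10}
$$

Write $\overline\vartheta=\Gamma v^*+\alpha\xi$, so that $\underline\vartheta=-\Gamma v^*-\hat\alpha\xi$. The drift part of the integrand on the left is

$$
\tfrac{2\alpha-1}2\big(v^*\cdot\Gamma v^*-\alpha\hat\alpha\,\xi\cdot\Gamma^{-1}\xi\big),
$$

which is at most the drift part of $\Delta$.

For the claims, consider $\alpha\psi((\ell^*-\hat\alpha l)/\alpha)-\hat\alpha\psi(l)$ for $l\in(0,1]$. Its derivative is $-\hat\alpha\ln[l(\ell^*-\hat\alpha l)/\alpha]$. The argument of the logarithm is a concave quadratic, equal to $1$ at $e^{-\omega}$ and at $(\alpha/\hat\alpha)e^\omega\ge1$. So the maximum is at $l=e^{-\omega}$. Where $\overline\ell>1$, the integrand is at most its value at $l=1$. This proves (4.10), and hence $\mathcal C(\underline\phi)=O(\epsilon)$.

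Let $\mathbb M=\alpha\mathbb Q^{\underline\phi}+\hat\alpha\mathbb Q^{\overline\phi}$. By (4.9) and (4.10),

$$
J(Z)\le\mathbb E^{\mathbb M}\big[Z-\tfrac\gamma2Z^2\big]+\int_I\Delta\,ds+O(\epsilon^2). \tag{4.11}
$$

*Step 3: the mixture is close to a prior.* Let $\phi^\circ=\alpha\underline\phi+\hat\alpha\overline\phi$, with measure $\mathbb Q^\circ$. Its penalty is $O(\epsilon)$ by convexity, and $\ell^\circ\ge\ell^*$. Write $\|\cdot\|$ for the norm of $L^2(\mathbb Q^\circ)$. Since $\ell^\circ\ge\hat\alpha(\underline\ell+\overline\ell)$,

$$
\chi:=\int_I|\overline\vartheta-\underline\vartheta|^2ds+\int_I\!\int\frac{(\overline\ell-\underline\ell)^2}{\ell^\circ}\,d\nu\,ds\le C\,d(\underline\phi,\overline\phi)^2=O(\epsilon).
$$

The exponential formulas give

$$
\Big\|\frac{d\mathbb M}{d\mathbb Q^\circ}-1\Big\|^2=\alpha^2e^{\hat\alpha^2\chi}+2\alpha\hat\alpha e^{-\alpha\hat\alpha\chi}+\hat\alpha^2e^{\alpha^2\chi}-1=O(\epsilon^2), \tag{4.12}
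$$

because the terms linear in $\chi$ cancel.

*Step 4: duality.* The pair $\phi^\natural=(-\Sigma v^*,\ \ell^\circ+\gamma q^*z\ell^*)$ has finite penalty. This follows from Assumption 3.1 and the bound $\psi(1+l+l')\le C[\psi(1+l)+\psi(1+l')]$ for $l,l'\ge0$. It is neutral by (3.1). Let $L=d\tilde{\mathbb Q}^{\phi^\natural}/d\mathbb Q^\circ$. By (2.2),

$$
\mathbb E^\circ[LZ]\le\int_I\mathcal H_1\,ds+O(\epsilon^2).
$$

Put $\xi=\gamma q^*z\ell^*/\ell^\circ$. For $i=2,3,4$, the moment $\mathbb E^\circ L^i$ equals

$$
\exp\Big\{\binom i2\gamma^2\!\int_I|v^*|^2ds+\int_I\!\int\big[(1+\xi)^i-1-i\xi\big]\ell^\circ\,d\nu\,ds\Big\}
$$

times the $i$th moment of the default density. That moment is $1+O(\epsilon)$, and for $i=2$ it is $1+(1-h)\gamma^2h^{\mathbb P}\kappa^2\epsilon+O(\epsilon^2)$. Since $\xi^i\ell^\circ\le(\gamma q^*z)^i\ell^*$, we obtain

$$
\frac1{2\gamma}\mathbb E^\circ(L-1)^2\le\int_I\mathcal H_2\,ds+O(\epsilon^2),\qquad \mathbb E^\circ(L-1)^4=O(\epsilon).
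$$

Let $L'=\min(L,1+\epsilon^{-1/4})$. Pointwise,

$$
Z-\tfrac\gamma2Z^2\le\Upsilon:=L'Z+\frac{(L'-1)^2}{2\gamma}.
$$

By (4.9), $\|\Upsilon\|=O(\epsilon^{1/4})$. So (4.12) gives $\mathbb E^{\mathbb M}\Upsilon\le\mathbb E^\circ\Upsilon+O(\epsilon^{5/4})$. Also $0\le L-L'\le\epsilon^{1/4}(L-1)^2$, so $\mathbb E^\circ|(L-L')Z|=O(\epsilon^{5/4})$. Therefore

$$
\mathbb E^{\mathbb M}\big[Z-\tfrac\gamma2Z^2\big]\le\int_I(\mathcal H_1+\mathcal H_2)\,ds+O(\epsilon^{5/4}).
$$

Combine this with (4.8) and (4.11). $\square$

Equations (3.2) and (4.7) and Lemma 4.4 give the following theorem.

**Theorem 4.2.** *Let $\gamma>\gamma_c$. Then $V(t,x,h)$ is finite for all $(t,x,h)$. If Assumption 3.1 holds, there is a constant $C$ such that*

$$
0\le\mathcal R(t,h,\epsilon)\le C\epsilon^{5/4}\qquad\text{for }h\in\{0,1\},\quad 0\le t<t+\epsilon\le T.
$$

In particular, if one self controls each interval of a partition of mesh $\epsilon$, their regrets under $\pi^*$ sum to $O(\epsilon^{1/4})$.

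**Remark 4.2.** The bound $K\ge-C\epsilon$ holds for every $\gamma>0$, so the value is always finite when $\alpha=1$. In contrast, $\gamma_c>2\beta_S$ for every $\alpha\in[1/2,1)$. The threshold does not vanish as the weight on optimism tends to zero.

### 4.3. The case $\gamma<\gamma_c$

Now $\hat\alpha\Lambda(\gamma)>1$. Put $F(x)=\inf_\tau[e^\tau-1+S_\gamma(\tau,x)]$. By (4.1), we can fix a configuration space $E$, a point $x^*$ with all $y_j^*>0$, and a number $F_0$ such that

$$
c(x^*)+\alpha/\hat\alpha<F_0<F(x^*).
$$

Fix $\delta>0$ so small that

$$
\hat\alpha\Big(\frac{F_0-2\delta}{1+4\delta}-c(x^*)\Big)>\alpha. \tag{4.13}
$$

**Lemma 4.5.** *There is a function $f\in C_c^\infty(E)$ that vanishes on $E_0$, is even in each $y_j$, equals $F_0-\delta$ near $x^*$, and satisfies*

$$
\Psi:=\tfrac\gamma2|\nabla f|^2-f\le1+2\delta+c .
$$

*Proof.* The function $F$ is nonnegative, locally bounded, even in each $y_j$, and zero on $E_0$. Appending a segment of duration $s$ to a path gives

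$$
1+F(x')\le e^s\Big(1+F(x)+\frac{|x'-x|^2}{2\gamma s}+s\max_{[x,x']}c\Big).
$$

Taking $s=|x'-x|$ shows that $F$ is locally Lipschitz. At a point of differentiability, take $x'=x+s\gamma\nabla F(x)$ and let $s\to0$. This gives $\frac\gamma2|\nabla F|^2-F\le1+c$.

The same inequality holds almost everywhere for

$$
F_1=\min\big\{F,\ F_0,\ \sqrt{2/\gamma}\,(R-|x|)^+\big\},
$$

since it holds for each of the three functions. Choose $R$ so large that $F_1=F_0$ near $x^*$. The function $(F_1-\delta)^+$ is Lipschitz and compactly supported. It vanishes near $E_0$ and satisfies the inequality with right side $1+\delta+c$. Convolve it with a radial mollifier of small support. Jensen's inequality and the local uniform continuity of $c$ give the claim. $\square$

Write points of $E$ as $(x^\parallel,x^\perp,y)$. Here $x^\parallel=(\varrho\cdot\vartheta_i)_i$ lists the traded components and $x^\perp$ lists the orthogonal ones. We want to replicate a function of estimated coordinates. This requires $x^\perp$ to be observed before $x^\parallel$ is traded. The next construction introduces this delay at a small cost, uniformly over priors.

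For an integer $n\ge2$, let $\mathcal D_l$ be the partition of $[0,1)$ into $n^l$ equal intervals, $0\le l\le n$. Let $\mathcal E$ be the finite-dimensional space of maps $\mathbf x:[0,1)\to E$ that are constant on the cells of $\mathcal D_n$ and have constant $y$-component. Give it the $L^2$ norm, and put $\mathbf c(\mathbf x)=\int_0^1c(\mathbf x(s))\,ds$.

For $U\in\mathcal D_l$, let $x_U$ be the average of $\mathbf x$ on $U$, and let $U^-$ be the left neighbour of $U$. Let $\mathcal D_l'$ consist of the cells that are not leftmost within their parent in $\mathcal D_{l-1}$. Define

$$
g=\frac1n\sum_{l=1}^ng_l,\qquad g_l(\mathbf x)=n^{-l}\sum_{U\in\mathcal D_l'}f\big(x_U^\parallel,x_{U^-}^\perp,y\big).
$$

**Lemma 4.6.** *For large $n$,*

$$
\tfrac\gamma2\|\nabla g\|^2-g\le(1+3\delta)(1+\mathbf c)\quad\text{on }\mathcal E.
$$

*At the constant map $\mathbf x^*\equiv x^*$, we have $\nabla g=0$ and $g\ge F_0-2\delta$.*

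*Proof.* The map $U\mapsto U^-$ is injective. Using this for $x^\perp$ and Jensen's inequality for $y$, we get

$$
\tfrac\gamma2\|\nabla g_l\|^2-g_l\le n^{-l}\sum_{U\in\mathcal D_l'}\Psi\big(x_U^\parallel,x_{U^-}^\perp,y\big).
$$

Let $\mathsf P_l$ denote averaging over the cells of $\mathcal D_l$. The cells $U$ and $U^-$ have the same parent, $\Psi$ is Lipschitz, and $c$ is convex in $(x^\parallel,x^\perp)$. So the right side is at most

$$
1+2\delta+\mathbf c(\mathbf x)+2\operatorname{Lip}(\Psi)\,\|(\mathsf P_l-\mathsf P_{l-1})x^\perp\|.
$$

The differences $(\mathsf P_l-\mathsf P_{l-1})x^\perp$ are orthogonal. The average of their norms is therefore at most $\|x^\perp\|/\sqrt n\le C(1+\mathbf c)/\sqrt n$, with $C$ independent of $n$. Averaging over $l$ and using convexity proves the inequality.

Finally, $f$ is constant near $x^*$, so $\nabla g(\mathbf x^*)=0$ and $g(\mathbf x^*)=(1-1/n)(F_0-\delta)$. $\square$

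Fix such an $n$ and an interval $I$. We construct strategies indexed by a size $A\to\infty$. All error terms below are uniform over priors.

*Estimating the prior.* If $n_2>0$, then $ds\,d\nu$ is infinite and nonatomic. Choose disjoint sets $O_j$ of measure $Aw_j$, with times in the first half of $I$, and put

$$
\hat y_j=2\sqrt{N(O_j)/(Aw_j)}.
$$

Identify the second half of $I$ with $[0,1)$. Split each cell of $\mathcal D_n$ into $n_1$ slots, each of calendar length $\varsigma$. On that cell, let $\hat\vartheta_i$ be $\sqrt{n^n/(A\varsigma)}$ times the increment of $W(s)+\lambda\varrho s$ over the $i$th slot. This defines a random element $\hat{\mathbf x}$ of $\mathcal E$.

For a prior $\phi$, define $\mathbf x=\mathbf x(\phi)$ by the same formulas, replacing $N(O_j)$ by its mean and each increment by the integral of $\vartheta$ over the slot. Jensen's inequality gives

$$
\mathcal C(\phi)\ge A\,\mathbf c(\mathbf x(\phi)). \tag{4.14}
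$$

Equality holds for priors that are constant on the slots and on the sets $O_j$, and undistorted elsewhere. One such prior, $\phi_A$, has $\mathbf x(\phi_A)=\mathbf x^*$.

In the natural orthonormal basis of $\mathcal E$, the coordinates of $\sqrt A(\hat{\mathbf x}-\mathbf x)$ are independent under $\mathbb Q^\phi$. The Gaussian ones have variance $1$ and bounded mean. The others have the form $2(\sqrt P-\sqrt\mu)$, where $P$ is Poisson with mean $\mu=Aw_jy_j^2/4$.

The fourth moments of the latter are bounded uniformly in $\mu$. For $\mu\ge1$ this follows from $|\sqrt P-\sqrt\mu|\le|P-\mu|/\sqrt\mu$, and for $\mu\le1$ it is immediate. By the central limit theorem, their variances tend to $1$ as $\mu\to\infty$, and so uniformly for $y_j\ge A^{-1/4}$. For smaller $y_j$, evenness gives $\partial_{y_j}g=O(A^{-1/4})$. Since $g$ has bounded derivatives, Taylor's formula yields

$$
\mathbb E^\phi[Ag(\hat{\mathbf x})]=Ag(\mathbf x)+o(A),\qquad 
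\operatorname{Var}^\phi[Ag(\hat{\mathbf x})]=A\|\nabla g(\mathbf x)\|^2+o(A). \tag{4.15}
$$

*Replication.* Consider one term $Af(\hat x_U^\parallel,\hat x_{U^-}^\perp,\hat y)$. Its last two arguments are known when $U$ begins. Its first argument is a linear function of finitely many increments of $B$ in $U$.

Under the prior $(-\lambda\varrho,1)$, the process $B$ is a Brownian motion. The Clark-Ocone formula writes the term as its conditional mean at the start of $U$ plus an integral against $B$. The integrand is predictable, and it is bounded because $\nabla f$ is bounded.

The conditional mean is bounded uniformly in $A$. Indeed, $f(0,\cdot,\cdot)=0$, the second derivatives of $f$ are bounded, and $\hat x_U^\parallel$ is centred with covariance $O(1/A)$. Summing the finitely many terms, we obtain a bounded predictable process $u_A$ with

$$
\Big|\int_Iu_A\,dB-Ag(\hat{\mathbf x})\Big|\le C .
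$$

*Evaluation.* Take $\pi=(u_A/(1+4\delta),0,0)$. The part of $Z^\pi$ that does not come from the stock has bounded variance and mean $O(1+\mathcal C(\phi)^{1/2})$. By (4.14), (4.15) and Lemma 4.6,

$$
m(\phi)-\tfrac\gamma2\sigma^2(\phi)\ge-\frac{1+3\delta}{1+4\delta}\big(A+\mathcal C(\phi)\big)-C\,\mathcal C(\phi)^{1/2}-o(A).
$$

Adding $\mathcal C(\phi)$ and minimizing gives $\underline J(Z^\pi)\ge-A-o(A)$. The prior $\phi_A$ gives

$$
\overline J(Z^\pi)\ge A\Big(\frac{F_0-2\delta}{1+4\delta}-c(x^*)\Big)-o(A).
$$

By (4.13), $J(Z^\pi)\to\infty$ as $A\to\infty$. We have proved the following theorem.

**Theorem 4.3.** *Let $\gamma<\gamma_c$. Then $V(t,x,h)=+\infty$ for all $t<T$, $x\in\mathbb R$ and $h\in\{0,1\}$. If Assumption 3.1 holds, then also $\mathcal R(t,h,\epsilon)=+\infty$ for every $\epsilon\in(0,T-t]$. In both statements it suffices to use, on the controlled interval, strategies with $q=p=0$, each of which is bounded.*

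This does not contradict the equilibrium property in Zhang and He (2021), which concerns fixed constant deviations. It shows that, below $\gamma_c$, that property gives no bound on what a short-lived self can gain.

### 4.4. Predictable distortions

The strategies of Section 4.3 pay very different amounts under different priors. A mixture of two such priors would give them a large variance, but it is not a deterministic distortion.

Now allow all predictable $(\vartheta,\ell)$ that define a probability $\mathbb Q\sim\mathbb P$ with finite expected penalty $\mathcal C(\mathbb Q)$. This class is convex. The distortion of a mixture is the average of the two distortions, weighted by their density processes. Hence $\mathcal C$ is convex in $\mathbb Q$.

Take a bounded strategy for which $K=-\underline J(Z)$ is finite, and let $\mathbb Q_0$ be the neutral prior from Step 1 of Lemma 4.3. As in that step, $K\ge-C$, and (4.2) and (4.5) give $m(\mathbb Q_0)\le C(1+\sqrt{K^+})$.

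For any $\mathbb Q$, put $\xi=m(\mathbb Q)-m(\mathbb Q_0)$. Under $(\mathbb Q+\mathbb Q_0)/2$ the variance of $Z$ is at least $\xi^2/4$. So (4.2) gives

$$
\tfrac\gamma8\xi^2\le m(\mathbb Q_0)+\tfrac12\xi+K+\tfrac12\mathcal C(\mathbb Q)+C .
$$

Thus $m(\mathbb Q)\le C\big(1+\sqrt{K^+}+\mathcal C(\mathbb Q)^{1/2}\big)$. It follows that $J(Z)\le-\alpha K+C(1+\sqrt{K^+})$, which is bounded above for $K\ge-C$.

**Proposition 4.1.** *With predictable distortions, the supremum of $J$ over all bounded strategies is finite for every $\gamma>0$.*

## 5. Numerical analysis

### 5.1. Analysis of the threshold

Solving (1.1) gives the following values.

| $\alpha$ | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 | $\alpha\uparrow1$ |
|---|---|---|---|---|---|---|
| $k_\alpha$ | 2.535 | 2.271 | 2.116 | 2.035 | 2.004 | 2 |

For compound Poisson claims and $\beta_1=\beta_2=\beta$, the ambiguity attitude therefore has little effect on well-posedness. For every $\alpha\in[1/2,1)$, the value is infinite if $\gamma\le2\beta$ and finite if $\gamma\ge2.54\beta$.

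### 5.2. Analysis of the baseline example

Zhang and He (2021) take compound Poisson claims with $\alpha=0.8$, $\gamma=0.5$, $\beta_1=1$, $\beta_2=3$ and $\rho=-0.5$. Then $\beta_S=2.5$, and Theorem 4.1 gives $5.08<\gamma_c<6.11$. The value in this example is infinite.

This far below the threshold, a single strategy shows the divergence. Take $q=p=0$ and the momentum rule $u(s)=(B(s)-B(t))/(2\gamma\epsilon)$ on $I$. Its stock gain is $(\hat\xi^2-1)/(4\gamma)$, where $\hat\xi=(B(t+\epsilon)-B(t))/\sqrt\epsilon$.

Under a prior, $\hat\xi$ is normal with some mean $\xi$ and variance $1$. The mean-variance value of the gain is $\xi^2/(8\gamma)-1/(16\gamma)$. The least penalty that produces $\xi$ is $(\xi-\lambda\sqrt\epsilon)^2/(2\beta_S)$. The remaining terms of $Z$ contribute $O(1+\mathcal C^{1/2})$. Hence $\underline J$ is finite, while $\overline J=+\infty$ when $\beta_S>4\gamma$. This condition holds here, since $2.5>2$.

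## 6. Conclusion

For $1/2\le\alpha<1$, deterministic distortions and unrestricted positions, the α-robust mean-variance problem has a sharp critical risk aversion. Above it the value is finite, and below it the value is infinite on every horizon. Under Assumption 3.1, the same threshold decides whether the known equilibrium withstands all admissible short deviations to first order. The threshold is the same before and after default.

We have not decided the case $\gamma=\gamma_c$, and we do not claim that the exponent $5/4$ is optimal. Whether the finite supremum above the threshold is attained also remains open.
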